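# Strategy-Proof First-Order Argumentation Has No Effective Normal Form on Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A party to a dispute may gain by concealing evidence, and deciding what to disclose is NP-complete. We ask whether laws can be drafted so that concealment never pays, without losing any law that already has this property. For non-recursive defeasible rules with variables, over finite domains, the answer is no, unconditionally: no recursively enumerable set of strategy-proof laws contains an equivalent of every strategy-proof law. Likewise, the first-order sentences that are monotone on finite structures have no effective normal form within first-order logic. If we admit all polynomial-time adjudicators that ignore the names of individuals, then the strategy-proof ones are captured by a logic if and only if a p-optimal propositional proof system exists. The same equivalence holds for monotone polynomial-time database queries. We also determine when a law can be efficiently repaired, either by changing its semantics or by changing the dialogue protocol.

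## 1 Introduction and Motivation

Formal argumentation is meant to settle a dispute on its merits. The merits, however, reach the judge through parties who want to win. Consider this exchange.

> *Proponent:* "You owe me for the repairs. Here is the signed order, and here is the letter confirming it."
>
> *Opponent:* "That letter also records that you waived the charge."

The Proponent should have kept the letter to herself. Governatori, Olivieri, Scannapieco, Rotolo and Cristani (2013) modelled such situations in Defeasible Logic. They asked whether a player has a safe way of choosing what to disclose, and proved that deciding whether she has a successful move is NP-complete.

The natural response is to design the difficulty away. Call a law *strategy-proof* if disclosing everything is always at least as good as concealing something. Under such a law the choice of a move is trivial, and the verdict reflects all the evidence. Sufficient conditions for strategy-proofness are known. One would like a discipline for drafting laws that guarantees it and sacrifices nothing else.

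We prove the following. Domains are finite, a *law* is a non-recursive defeasible theory with variables, and an *adjudicator* is any way of deciding cases that ignores the names of individuals.

1. **No normal form.** No recursively enumerable set of strategy-proof laws expresses all strategy-proof laws (Theorem 12). No complexity assumption is needed.
2. **Other languages.** Some logic captures the polynomial-time strategy-proof adjudicators if and only if there is a p-optimal propositional proof system (Theorem 13). Such systems are generally conjectured not to exist.
3. **Other semantics.** For one fixed law, every strategy-proof adjudicator that respects the law wherever it was already strategy-proof is NP-hard (Theorem 15).
4. **Other protocols.** Suppose that the parties care only about winning and that NP ≠ RP. For the same law, no efficiently playable Bayesian protocol improves by a constant on the trade-off between accuracy and incentives obtained by mixing the law with a coin toss (Theorem 16).

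Strategy-proofness is a monotonicity property, so the first two results are also results in finite model theory (Corollary 14). Lyndon's characterisation of monotone first-order sentences is known to fail on finite structures. We show that no effective class of first-order sentences can replace the positive ones in it. We also show that Gurevich's question of a logic for polynomial time, when asked for monotone queries, is equivalent to the existence of p-optimal proof systems.

Section 2 explains the problem and the idea of the proofs, and Section 3 discusses earlier work. Section 4 presents the logic and the two problems from which we reduce. Section 5 defines the games and the design problems. Section 6 gives the reduction and proves the theorems.

## 2 A Gentle Introduction to the Problem

Let the Proponent $\mathsf{Pr}$ argue for a literal $l$ against the Opponent $\mathsf{Op}$. The opening exchange uses the rules

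$$r_1:\ \mathit{order}\Rightarrow l,\qquad r_2:\ \mathit{letter}\Rightarrow\neg l,\qquad r_2>r_1 .$$

Both documents belong to $\mathsf{Pr}$, and she wins only by withholding the second. Now add

$$r_3:\ \mathit{order},\mathit{letter}\Rightarrow l,\qquad r_3>r_2 .$$

Her evidence still feeds an attack on her claim, but concealment no longer pays. The new law gives the same verdicts as $r_1$ alone, which is visibly strategy-proof. Can every strategy-proof law be rewritten so that the property becomes visible?

The difficulty of *recognising* a property does not answer this question. By Trakhtenbrot's theorem, it is undecidable whether a law with variables ignores the evidence. Yet that property has an obvious normal form: laws that do not mention the evidence. A list of normal forms need not tell us which of its members is equivalent to a given law.

Our reduction makes it unnecessary to check equivalence. From a system of constraints $\Phi$ we build a body of public facts and two sets of evidence, $A$ and $B$. One fixed law accepts $A$ and rejects $B$. Moreover:

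- If $\Phi$ has no solution, the law is strategy-proof on these facts.
- If $\Phi$ has a solution, a renaming of individuals preserves the facts and turns $A$ into a subset of $B$.

Hence *any* strategy-proof adjudicator that accepts $A$ and rejects $B$ certifies that $\Phi$ has no solution. Two verdicts suffice, and we need know nothing about how they were reached. A complete language for strategy-proofness would therefore be a very powerful method of refutation.

## 3 Related Work

The complexity of strategic argumentation has been studied for other semantics, and for espionage and collusion (Maher 2016); see Governatori, Maher and Olivieri (2021) for a survey. These results concern playing or corrupting a given game.

Argumentation mechanism design (Rahwan and Larson 2008) asks when disclosure is a dominant strategy. For grounded semantics, Rahwan, Larson and Tohmé (2009) give a characterisation that quantifies over sets of arguments. They also give a sufficient graph condition: no agent holds an argument that directly or indirectly defeats her own goal. Pan, Larson and Rahwan (2010) treat preferred semantics. We ask whether any effective condition can be complete up to equivalence.

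In logic, the counterpart of that graph condition is positivity. Monotone first-order sentences are equivalent to positive ones (Lyndon 1959), but this fails on finite structures (Ajtai and Gurevich 1987; Stolboushkin 1995; Kuperberg 2021). Alechina and Gurevich (1997) proposed looking for new syntactic characterisations where the classical ones break down.

In complexity theory, monotone circuits cannot efficiently compute all monotone functions in P (Razborov 1985; Tardos 1988). See Lautemann, Schwentick and Stewart (1998), Cavalar and Oliveira (2023) and Skapinakis (2026) for further work on positive models of computation. Each of these separations concerns a specified syntax, whereas our theorems quantify over all effective ones. Repairing monotonicity has been studied with black-box access to the function (Saks and Seshadhri 2010). Our designer sees the whole law.

Gurevich (1988) asked whether a logic captures polynomial time. Chen and Flum (2012) showed that one particular candidate does so exactly when a p-optimal proof system exists. The easy direction of Theorem 13 follows their method. The new direction obtains a p-optimal system from an *arbitrary* logic for the monotone class.

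Several ingredients of our reduction have precedents:

- Encoding constraints by containment of sets is used in monotone complexity (Göös and Pitassi 2018; Hrubeš and Pudlák 2017).
- Additive shares, and a point correlated with a line, are standard in cryptography (e.g. Rivest 1999).
- Hiding a choice of coordinates behind automorphisms goes back to Cai, Fürer and Immerman (1992).
- Stolboushkin and Taitslin (1999) used a decidable theory to rule out an effective syntax for a different class, the finite queries.

## 4 Logic

### 4.1 Argumentation Logic

We use Defeasible Logic (Antoniou et al. 2001) with facts, defeasible rules and a superiority relation. A rule with variables stands for its ground instances.

**Definition 1 (Cases).** A *vocabulary* is a finite set of predicates, each of which is public, belongs to $\mathsf{Pr}$, or belongs to $\mathsf{Op}$. A *frame* $K$ is a nonempty finite set of individuals with an interpretation of the public predicates. Equality is always public. A *case* $(K,X,Y)$ adds sets $X$ and $Y$ of ground atoms over these individuals, in the predicates of $\mathsf{Pr}$ and $\mathsf{Op}$ respectively.

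A case is thus a finite relational structure.

**Definition 2 (Laws).** A *law* $\Lambda$ is a finite set of constant-free defeasible rules with an acyclic superiority relation $>$. Heads use only *derived* predicates, which lie outside the vocabulary and include a nullary predicate $l$. No predicate depends on itself through the rules.

The theory of a case $(K,X,Y)$ has the true public atoms of $K$ as its facts. Its rules are the ground instances of $\Lambda$, which inherit $>$, and a rule $\Rightarrow a$ for each $a\in X\cup Y$. The *verdict* $\Lambda(K,X,Y)$ is $1$ if this theory proves $+\partial l$, and $0$ otherwise.

A private rule with a nonempty body can be represented by adding a private premise to a public rule.

For these theories the proof conditions reduce to a recursion. Call a rule *applicable* if $+\partial a$ holds for each literal $a$ in its body. Then $+\partial q$ holds exactly when $q$ is a fact, or both of the following hold:

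- some rule for $q$ is applicable;
- for each applicable rule $s$ for the complement of $q$, some applicable rule $t$ for $q$ has $t>s$.

**Lemma 3.** *Laws and first-order sentences define the same functions on cases, with computable translations in both directions.*

*Proof.* Given a law, treat the predicates in order of dependency. For $p$ in the vocabulary, $+\partial p(\bar x)$ is expressed by $p(\bar x)$, and $+\partial\neg p(\bar x)$ is false. For a derived predicate, the condition above is a Boolean combination of statements of the form "some instance of rule $r$ with this head is applicable". Each is an existential quantification over equalities and formulas already constructed.

Conversely, write a sentence using $\wedge$, $\exists$ and $\neg$. Give each subformula $\varphi$ a derived predicate $p_\varphi$ on its free variables, with $l$ for the whole sentence. Use the rule $a\Rightarrow p_a$ for an atom $a$, the rule $p_\varphi,p_\psi\Rightarrow p_{\varphi\wedge\psi}$, and the rule $p_\varphi\Rightarrow p_{\exists x\varphi}$. For negation, use $\Rightarrow p_{\neg\varphi}$ and the superior rule $p_\varphi\Rightarrow\neg p_{\neg\varphi}$. By induction, $+\partial p_\varphi(\bar a)$ holds exactly when $\varphi(\bar a)$ does. ∎

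From now on we write laws as first-order sentences.

### 4.2 Periodic Tiling Problem

> **Instance:** A finite nonempty set of tiles, with horizontal and vertical compatibility relations.
>
> **Question:** Can the $n\times n$ torus be tiled compatibly for some $n\ge2$?

**Theorem 4 (Gurevich and Koryakov 1972).** *The Periodic Tiling Problem is undecidable.*

Its positive instances are recursively enumerable, so its negative instances are not.

### 4.3 Optimal Proof Systems

A *proof system* is a polynomial-time function whose range is the set TAUT of propositional tautologies. A system $f$ is *p-optimal* if, for every system $g$, there is a polynomial-time $h$ with $f\circ h=g$. Whether one exists is a long-standing question (Krajíček and Pudlák 1989). A machine is *clocked* if it comes with an enforced polynomial time bound.

**Theorem 5 (Sadowski 2002).** *A p-optimal proof system exists if and only if there is a computable sequence of clocked machines whose languages are exactly the subsets of TAUT that belong to P.*

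## 5 Dialogue Games

The law and the frame are common knowledge. Each party privately holds a set of atoms. She may conceal what she holds, but cannot exhibit what she does not hold.

**Definition 6 (Adjudicators).** An *adjudicator* is a function $J$ from cases to $\{0,1\}$ that agrees on isomorphic cases. It is *tractable* if it is computable in polynomial time. It is *strategy-proof on* $K$ if

$$X\subseteq X'\ \text{ and }\ Y'\subseteq Y\quad\Longrightarrow\quad J(K,X,Y)\le J(K,X',Y'). \tag{SP}$$

It is *strategy-proof* if this holds on every frame.

Every law is a tractable adjudicator. Condition (SP) says that full disclosure is a dominant strategy when $J$ is applied to the parties' submissions. It also settles the dialogue in which the parties take turns, each having to reverse the current verdict or lose. The party favoured by the complete evidence wins by disclosing everything at her first turn.

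### 5.1 Design Problems

**Definition 7.** Fix a vocabulary.

- An *effective normal form* is a recursively enumerable set of strategy-proof laws such that every strategy-proof law agrees on all cases with one of them.
- A *logic* for a class of tractable functions is a computable sequence of machines, each running in polynomial time, that compute exactly the functions in the class.
- A *repair* of a law $\Lambda$ is a strategy-proof adjudicator that agrees with $\Lambda$ on every frame on which $\Lambda$ is strategy-proof.
- A *tailored repair* of $\Lambda$ is a polynomial-time function $J(z,K,X,Y)$ that satisfies (SP) for every string $z$ and frame $K$. Whenever $\Lambda$ is strategy-proof on $K$, some $z$ of length polynomial in the size of $K$ must give $J(z,K,\cdot,\cdot)=\Lambda(K,\cdot,\cdot)$. The repair is *symmetric* if every $J(z,K,\cdot,\cdot)$ is invariant under the automorphisms of $K$.

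The notion of logic covers any language with a decidable syntax and a compiler into polynomial-time algorithms. A tailored repair gives the designer unlimited time to write a short text $z$ for each frame.

One may also replace the dialogue itself.

**Definition 8 (Procedures).** A *procedure* for $\Lambda$ consists of a referee and a recommended strategy for each party, all interactive probabilistic polynomial-time algorithms. Their public input is a frame $K$ and a prior, given by two circuits that independently sample the parties' holdings. Each party also receives her own holding. Messages may be public or private, and are unrestricted except that a party can exhibit only atoms she holds. Finally the referee names the winner.

- The procedure is *$\varepsilon$-stable* if, for every public input, no party with a holding in the support of the prior can raise her conditional probability of winning by more than $\varepsilon$ by deviating.
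- It is *$\alpha$-faithful* if, whenever $\Lambda$ is strategy-proof on $K$, recommended play yields the verdict $\Lambda(K,X,Y)$ with probability at least $(1+\alpha)/2$ under every prior. The probability includes the draw of the holdings.

Stability says that the recommendations form an approximate Bayesian equilibrium. Faithfulness demands nothing on frames where the law rewards concealment.

## 6 Reduction

The transformation rests on two ideas.

- The value of each variable $i$ of a constraint system is split as a difference $r_i-s_i$. Evidence of type $A$ mentions only $r$, and evidence of type $B$ mentions only $s$.
- Each pair of variables $(i,j)$ has its own affine plane. There $A$ holds a point with abscissa $r_i$, and $B$ holds a line of slope $s_j$. Evidence that supports two values of one $r_i$ contains two points in every plane $(i,j)$, and so reveals a slope for every $j$.

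The vocabulary $\sigma^*$ has the following public predicates: $\mathrm{Var},\mathrm{Val}$ (unary); $<,\mathrm{Hor},\mathrm{Ver},\mathrm{Left},\mathrm{Right}$ (binary); $\mathrm{Over},\mathrm{Slope},\mathrm{Diff}$ (ternary); and $\mathrm{Ok}$ (of arity four). A unary predicate $E$ and a binary predicate $H$ belong to $\mathsf{Pr}$. None belongs to $\mathsf{Op}$, so we omit $Y$.

The letters $i,j$ always range over $\mathrm{Var}$, and $t,t'$ over $\mathrm{Val}$. The *core* of a frame is its restriction to $\mathrm{Var}\cup\mathrm{Val}$ and to the predicates $\mathrm{Var},\mathrm{Val},<,\mathrm{Hor},\mathrm{Ver},\mathrm{Ok}$. A *solution* of the core is a map $w:\mathrm{Var}\to\mathrm{Val}$ with $\mathrm{Ok}(i,w_i,j,w_j)$ for all $i,j$.

A *constraint system* is a core in which $\mathrm{Var}$ is a nonempty set $V$, $\mathrm{Val}$ is a finite field $\mathbb F$ disjoint from $V$, and $<$ linearly orders $V\cup\mathbb F$.

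**Definition 9 (The frame of a system).** Let $\Phi$ be a constraint system. The frame $K_\Phi$ has core $\Phi$. For all $i,j\in V$ and $x,y,b\in\mathbb F$, it has further individuals: a *left share* $L(i,x)$, a *right share* $R(j,b)$, and a *point* $\langle i,j,x,y\rangle$. Its remaining facts are all those of the forms

$$
\begin{aligned}
&\mathrm{Left}(L(i,x),\,i),\qquad \mathrm{Right}(R(j,b),\,j),\qquad \mathrm{Diff}(L(i,x),\,R(i,b),\,x-b),\\
&\mathrm{Over}(\langle i,j,x,y\rangle,\,L(i,x),\,j),\\
&\mathrm{Slope}\Big(\langle i,j,x,y\rangle,\,\langle i,j,x',y'\rangle,\,R\big(j,\tfrac{y'-y}{x'-x}\big)\Big)\qquad(x\ne x').
\end{aligned}
$$

Let $\Omega=\mathbb F^V\times\mathbb F^{V\times V}$. For $(r,f),(s,g)\in\Omega$, put

$$
\begin{aligned}
A(r,f)={}&\{E(\langle i,j,r_i,f_{ij}\rangle): i,j\in V\}\\
&\cup\{H(L(i,r_i),L(j,r_j)): i,j\in V\},\\[2pt]
B(s,g)={}&\{E(\langle i,j,x,s_jx+g_{ij}\rangle): i,j\in V,\ x\in\mathbb F\}\\
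&\cup\{H(L(i,x),L(j,x')):\mathrm{Ok}(i,\,x-s_i,\,j,\,x'-s_j)\}.
\end{aligned}
$$

An adjudicator $J$ *separates* $\Phi$ if $J(K_\Phi,A(0,0))=1$ and $J(K_\Phi,B(0,0))=0$.

The law consists of a claim, an exception, and a reply that overrides the exception.

**Definition 10 (The law $\Lambda^*$).** Let $W$ be the conjunction of two first-order conditions on the frame.

- **(W1)** If $u\ne u'$, $\mathrm{Left}(u,i)$, $\mathrm{Left}(u',i)$, $\mathrm{Over}(e,u,j)$ and $\mathrm{Over}(e',u',j)$, then some $v$ satisfies $\mathrm{Right}(v,j)$ and $\mathrm{Slope}(e,e',v)$.
- **(W2)** If $\mathrm{Left}(u,i)$ and $\mathrm{Right}(v,i)$, then $\mathrm{Diff}(u,v,t)$ for some $t$.

Define

$$
\begin{aligned}
\mathrm{Cand}(u,i)&\equiv \mathrm{Left}(u,i)\wedge\forall j\,\exists e\,\big(\mathrm{Over}(e,u,j)\wedge E(e)\big),\\
\mathrm{Seen}(v,j)&\equiv \mathrm{Right}(v,j)\wedge\exists e,e'\,\big(\mathrm{Slope}(e,e',v)\wedge E(e)\wedge E(e')\big),\\
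\mathrm{Gives}(u,i,t)&\equiv \mathrm{Left}(u,i)\wedge\exists v\,\big(\mathrm{Seen}(v,i)\wedge\mathrm{Diff}(u,v,t)\big),\\[3pt]
\mathrm{Claim}&\equiv\forall i,j\,\exists u,u'\,\big(\mathrm{Cand}(u,i)\wedge\mathrm{Cand}(u',j)\wedge H(u,u')\big),\\
\mathrm{Exception}&\equiv\exists i,u,u'\,\big(u\ne u'\wedge\mathrm{Cand}(u,i)\wedge\mathrm{Cand}(u',i)\big),\\
\mathrm{Reply}&\equiv\exists i,j,t,t',u,u'\,\big(H(u,u')\wedge\mathrm{Gives}(u,i,t)\\
&\hspace{9em}\wedge\mathrm{Gives}(u',j,t')\wedge\neg\mathrm{Ok}(i,t,j,t')\big),
\end{aligned}
$$

and let

$$\Lambda^*\equiv W\wedge\big(\mathrm{Reply}\vee(\mathrm{Claim}\wedge\neg\mathrm{Exception})\big).$$

The next theorem establishes the correctness of the transformation. Part 2 concerns all frames, not only those of the form $K_\Phi$.

**Theorem 11.** *Let $\Phi$ be a constraint system and $K$ a frame over $\sigma^*$.*

1. *For every $\omega\in\Omega$, we have $\Lambda^*(K_\Phi,A(\omega))=1$ and $\Lambda^*(K_\Phi,B(\omega))=0$.*
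2. *If the core of $K$ has no solution, then $\Lambda^*$ is strategy-proof on $K$.*
3. *If $\Phi$ has a solution, then an automorphism of $K_\Phi$ maps $A(0,0)$ to a subset of $B(0,0)$. Hence no strategy-proof adjudicator separates $\Phi$.*
4. *If $\Phi$ has a solution, there is a permutation $\pi$ of $\Omega$ with $A(\pi\omega)\subseteq B(\omega)$ for all $\omega$.*

*Proof.* (1) The frame $K_\Phi$ satisfies $W$ by construction.

Under $A(r,f)$, the formula $\mathrm{Cand}(u,i)$ holds exactly for $u=L(i,r_i)$. So Claim holds and Exception fails.

Under $B(s,g)$, the formula $\mathrm{Cand}(L(i,x),i)$ holds for every $x$, so Exception holds. Also, $\mathrm{Seen}(v,j)$ holds exactly for $v=R(j,s_j)$. Thus $\mathrm{Gives}(L(i,x),i,t)$ holds exactly for $t=x-s_i$. By the definition of the $H$-atoms of $B(s,g)$, Reply fails.

(2) Suppose that $X\subseteq X'$, $\Lambda^*(K,X)=1$ and $\Lambda^*(K,X')=0$. We construct a solution.

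The frame satisfies $W$. The predicates $E$ and $H$ occur only positively in the six auxiliary formulas, so their truth passes from $X$ to $X'$. Reply fails under $X'$, and hence under $X$. Therefore Claim holds and Exception fails under $X$. Claim then holds under $X'$, so Exception must hold under $X'$.

Consider $X$ first. Claim gives each $i$ an individual $u_i$ with $\mathrm{Cand}(u_i,i)$. It is unique because Exception fails. Using Claim again,

$$H(u_i,u_j)\in X\subseteq X'\qquad\text{for all } i,j.$$

Now consider $X'$. Exception gives a variable $i_0$ and distinct $u,u'$ with $\mathrm{Cand}(u,i_0)$ and $\mathrm{Cand}(u',i_0)$. For each $j$ there are thus $e,e'$ with $E(e),E(e')\in X'$, $\mathrm{Over}(e,u,j)$ and $\mathrm{Over}(e',u',j)$. By (W1), some $v_j$ satisfies $\mathrm{Seen}(v_j,j)$. By (W2), some value $w_j$ satisfies $\mathrm{Diff}(u_j,v_j,w_j)$.

Hence $\mathrm{Gives}(u_j,j,w_j)$ holds under $X'$ for every $j$. Since Reply fails under $X'$, we have $\mathrm{Ok}(i,w_i,j,w_j)$ for all $i,j$.

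(3) Let $w$ be a solution. Let $\gamma$ fix the core and map

$$
\begin{gathered}
L(i,x)\mapsto L(i,x+w_i),\qquad R(j,b)\mapsto R(j,b+w_j),\\
\langle i,j,x,y\rangle\mapsto\langle i,j,\,x+w_i,\,y+w_jx\rangle .
\end{gathered}
$$

This is a bijection, and it preserves Left, Right and Over. It preserves Diff because $(x+w_i)-(b+w_i)=x-b$. It preserves Slope because it adds $w_j$ to every slope in the plane $(i,j)$. So $\gamma$ is an automorphism of $K_\Phi$.

It maps $A(0,0)$ to $A(w,0)$. The $E$-atoms of $A(w,0)$ belong to $B(0,0)$ because their points have ordinate $0$. Its $H$-atoms belong to $B(0,0)$ because $w$ is a solution. Every strategy-proof adjudicator $J$ therefore satisfies

$$J(K_\Phi,A(0,0))=J(K_\Phi,A(w,0))\le J(K_\Phi,B(0,0)).$$

(4) Put $\pi(s,g)=(r,f)$, where $r=s+w$ and $f_{ij}=s_jr_i+g_{ij}$. This map is invertible. The choice of $f$ puts each point of $A(r,f)$ on the corresponding line of $B(s,g)$. The $H$-atoms of $A(r,f)$ belong to $B(s,g)$ because $r-s=w$ is a solution. ∎

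### 6.1 Normal Forms

**Theorem 12.** *The strategy-proof laws over $\sigma^*$ have no effective normal form.*

*Proof.* Suppose that $\mathcal N$ is one. We enumerate the negative instances of the Periodic Tiling Problem, contradicting Theorem 4.

Let $T$ be a set of tiles. By duplicating tiles, we may identify it with a finite field $\mathbb F$, ordered arbitrarily. For $n\ge2$ define a constraint system $\Phi_n$ as follows:

- $V=\{1,\dots,n\}^2$, ordered lexicographically and placed before $\mathbb F$.
- Hor and Ver are the horizontal and vertical cyclic successor relations on $V$.
- $\mathrm{Ok}(i,t,j,t')$ holds exactly when $\mathrm{Hor}(i,j)$ implies that $(t,t')$ is horizontally compatible and $\mathrm{Ver}(i,j)$ implies that $(t,t')$ is vertically compatible.

The solutions of $\Phi_n$ are the tilings of the $n\times n$ torus.

*Claim 1. $T$ tiles no torus if and only if some law in $\mathcal N$ separates $\Phi_n$ for every $n\ge2$.*

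The "if" direction is Theorem 11(3). For the converse, let $\chi_T$ be a first-order sentence about frames saying that:

- Var is nonempty, and on it Hor and Ver are the graphs of two commuting permutations;
- Val has exactly $|T|$ elements and is linearly ordered by $<$;
- Ok is given by the rule above, with the $k$-th element of Val read as the $k$-th tile.

Suppose that a frame satisfies $\chi_T$ and that its core has a solution $w$. Let $h,v$ be the two permutations, and let $i_0$ be a variable. The frame is finite, so $h^n$ and $v^n$ are the identity for some $n\ge2$. Then $(a,b)\mapsto w(h^av^bi_0)$ tiles the $n\times n$ torus.

Thus, if $T$ tiles no torus, no frame satisfying $\chi_T$ has a solvable core. By Theorem 11(2), the law $\chi_T\wedge\Lambda^*$ is strategy-proof on those frames. It is constant on all others. So it has an equivalent in $\mathcal N$. Each $K_{\Phi_n}$ satisfies $\chi_T$, so this equivalent separates every $\Phi_n$ by Theorem 11(1).

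*Claim 2. Given $T$ and a law $\theta$, it is decidable whether $\theta$ separates $\Phi_n$ for every $n\ge2$.*

An individual of $K_{\Phi_n}$ is specified by a label and at most four coordinates in $\{1,\dots,n\}$. The label records the kind of individual and its field elements. It comes from a finite set independent of $n$.

Consider the case $(K_{\Phi_n},A(0,0))$. Once the labels of its arguments are fixed, each predicate, including equality, is a first-order condition on the coordinates in the linear order $(\{1,\dots,n\},<)$. The condition does not depend on $n$: it uses only equality, lexicographic order and cyclic successor. The same is true of $(K_{\Phi_n},B(0,0))$.

Write $\theta$ as a sentence, by Lemma 3. Replace each quantifier by a finite conjunction or disjunction over labels, followed by quantifiers over coordinates. Replace each atom by its defining condition. Doing this for both cases, we compute a sentence $\theta'$ about linear orders that holds in the order of size $n\ge 2$ exactly when $\theta$ separates $\Phi_n$.

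If $\theta'$ has quantifier rank $k$, it has the same truth value in all finite linear orders of size at least $2^k$ (Libkin 2004, Theorem 3.6). So it suffices to check $2\le n\le2^k+1$. This proves Claim 2.

Now enumerate all pairs $(T,\theta)$ with $\theta\in\mathcal N$, and output $T$ whenever the test of Claim 2 succeeds. By Claim 1, this lists exactly the negative instances. ∎

### 6.2 Logics

Theorem 12 leaves open whether a richer language could succeed. To study this, we encode tautologies as constraint systems.

Given a propositional formula $\tau$, written in binary, compute in polynomial time a graph that is 3-colourable exactly when $\tau$ is not a tautology. Add isolated vertices until there are at least $|\tau|$ vertices. Let $\Phi_\tau$ have the vertices as variables and the field of four elements as values. The relation Ok forbids the fourth value, and forbids equal values at adjacent vertices. Then

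$$\tau\in\mathrm{TAUT}\iff\Phi_\tau\text{ has no solution.}$$

We use the spare relations to record $\tau$. Put $\mathrm{Ver}(i,i)$ for the first $|\tau|$ variables, and $\mathrm{Hor}(i,i)$ for those among them whose bit in $\tau$ is $1$. Given any core, we can then decide in polynomial time whether it is isomorphic to some $\Phi_\tau$, and find $\tau$. We check that $<$ is a linear order, read off $\tau$, and compare the core with $\Phi_\tau$ along the order.

**Theorem 13.** *The following are equivalent.*

1. *There is a p-optimal propositional proof system.*
2. *For every vocabulary, there is a logic for the tractable strategy-proof adjudicators.*
3. *There is such a logic for the vocabulary $\sigma^*$.*

*Proof.* (1) ⇒ (2). Let $D_1,D_2,\dots$ be the machines of Theorem 5. For a clocked machine $M$ and a number $n$, consider the statement that $M$ is isomorphism-invariant and satisfies (SP) on cases with $n$ individuals. A counterexample can be checked in time polynomial in $n$. Cook's reduction therefore gives a formula $\theta_{M,n}$ that is a tautology exactly when the statement holds. Pad it to length at least $n$. The construction is uniform in $M$ and, for fixed $M$, takes time polynomial in $n$.

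For each pair $(M,k)$, list the following machine. On a case with $n$ individuals, it runs $M$ if $D_k$ accepts $\theta_{M,n}$, and outputs $0$ otherwise. Since $D_k$ accepts only tautologies, this is a tractable strategy-proof adjudicator.

If $M$ itself computes a strategy-proof adjudicator, then $\{\theta_{M,n}:n\ge1\}$ is a subset of TAUT in P. It is the language of some $D_k$, and the machine listed for $(M,k)$ agrees with $M$.

(2) ⇒ (3) is immediate.

(3) ⇒ (1). Let $M_1,M_2,\dots$ be the logic, and put

$$S_k=\{\tau: M_k\text{ separates }\Phi_\tau\}.$$

Each $S_k$ is in P. By Theorem 11(3), it contains only tautologies.

Let $S$ be any subset of TAUT in P. Define

$$
J_S(K,X)=\begin{cases}\Lambda^*(K,X)&\text{if the core of $K$ is isomorphic to $\Phi_\tau$ for some }\tau\in S,\\ 0&\text{otherwise.}\end{cases}
$$

This is a tractable adjudicator, and it is strategy-proof by Theorem 11(2). So some $M_k$ computes it. By Theorem 11(1), $S\subseteq S_k$.

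For all $k,d$ and every clocked machine $M$, list a machine that accepts $\tau$ exactly when $M$ accepts $\tau$ and the test for $\tau\in S_k$ succeeds within $|\tau|^d+d$ steps. These machines are clocked and accept only tautologies. Every $S$ as above is the language of one of them: take $M$ deciding $S$, take $k$ with $S\subseteq S_k$, and take $d$ large. Theorem 5 now gives (1). ∎

The machines built in the first part have computable polynomial time bounds. The theorem therefore also holds if a logic is required to supply such bounds.

Both theorems can be stated without distinguishing public from private predicates. A first-order sentence is *monotone on finite structures* if adding tuples to any relation of a finite structure preserves its truth. A *database* is a finite set of ground atoms. A Boolean *query* is an isomorphism-invariant function from databases to $\{0,1\}$. It is *monotone* if $I\subseteq I'$ implies $Q(I)\le Q(I')$, where $I'$ may contain new individuals.

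**Corollary 14.**

1. *For some finite relational vocabulary, no recursively enumerable set of first-order sentences, all monotone on finite structures, expresses every such sentence up to equivalence on finite structures.*
2. *The monotone polynomial-time Boolean queries of every finite relational vocabulary have a logic if and only if a p-optimal proof system exists.*

*Proof.* (1) Add a predicate $\bar p$ for each public predicate $p$ of $\sigma^*$ other than equality, and interpret it in $K_{\Phi_n}$ as the complement of $p$. Let Clash say that, for some $p$, some tuple satisfies both $p$ and $\bar p$. Let Cover say that, for every $p$, every tuple satisfies at least one of them. In the proof of Theorem 12, replace $\chi_T\wedge\Lambda^*$ by

$$\mathrm{Clash}\vee(\mathrm{Cover}\wedge\chi_T\wedge\Lambda^*).$$

Once Cover holds, adding a tuple to any $p$ or $\bar p$ makes Clash true. So this sentence is monotone in all predicates when $T$ tiles no torus. The complements are preserved by automorphisms and are first-order definable. Both claims therefore hold as before.

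(2) Suppose that a p-optimal system exists. Modify the first part of the proof of Theorem 13 so that $\theta_{M,n}$ says that acceptance by $M$ is preserved under injective homomorphisms between databases with at most $n$ atoms. On input $I$, the listed machine runs $M$ if $D_k$ accepts $\theta_{M,n}$ for all $n\le|I|$, and outputs $1$ otherwise. This is always a monotone query. As before, every monotone polynomial-time query is obtained.

For the converse, add a binary predicate $C$ to $\sigma^*$. Assign each database $I$ a *level*:

- If $C$ is a disjoint union of directed paths, possibly empty, the level is $0$.
- If $C$ is a single directed cycle of length $m$, count the public $\sigma^*$-atoms of $I$. The level is $0$, $1$ or $2$ according as their number is less than, equal to, or greater than $m$.
- Otherwise the level is $2$.

Adding atoms never lowers the level. If $I\subseteq I'$ both have level $1$, they have the same public $\sigma^*$-atoms.

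For a subset $S$ of TAUT in P, let $Q_S$ be $0$ at level $0$ and $1$ at level $2$. At level $1$, let it be $J_S(K,X)$. Here $K$ is the frame formed by the public $\sigma^*$-atoms of $I$, and $X$ consists of the $E$- and $H$-atoms of $I$ over the individuals of $K$. Then $Q_S$ is a monotone polynomial-time query.

Represent a case over $K_{\Phi_\tau}$ by its atoms, together with a $C$-cycle on fresh individuals whose length makes the level $1$. The automorphism of Theorem 11(3) extends by fixing the cycle. So a monotone query separates $\Phi_\tau$ only if $\tau$ is a tautology, while $Q_S$ separates it for every $\tau\in S$. The proof of (3) ⇒ (1) in Theorem 13 now applies. ∎

### 6.3 Repairs and Protocols

The law $\Lambda^*$ does have a repair: let $\mathsf{Pr}$ win if some subset of her evidence wins. Computing it is an instance of the Strategic Argumentation Problem of Governatori et al. (2013). The next theorem shows that no other repair escapes NP-hardness.

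**Theorem 15.**

1. *Every repair of $\Lambda^*$ is NP-hard under deterministic reductions with two queries. All laws have tractable repairs if and only if P = NP.*
2. *All laws have symmetric tailored repairs if and only if NP = coNP.*
3. *If $\Lambda^*$ has any tailored repair, then coNP ⊆ MA.*

*Proof.* (1) By parts 1–3 of Theorem 11, a repair of $\Lambda^*$ separates $\Phi_\tau$ exactly when $\tau$ is a tautology. Conversely, for a fixed law, being strategy-proof on $K$ is a coNP property of $K$. If P = NP, test it, apply the law if it holds, and output $0$ otherwise.

(2) Let $J$ be a symmetric tailored repair of $\Lambda^*$. If $\tau$ is a tautology, some short $z$ makes $J(z,\cdot)$ separate $\Phi_\tau$. Otherwise no $z$ does, because the proof of Theorem 11(3) uses only (SP) and an automorphism of the frame. So TAUT is in NP.

Conversely, if NP = coNP, let $J$ apply the law when $z$ is a valid certificate that it is strategy-proof on $K$, and output $0$ otherwise.

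(3) On input $\tau$, Merlin sends $z$. Arthur draws independent uniform $\omega,\omega'\in\Omega$. He accepts if $J(z,K_{\Phi_\tau},A(\omega))=1$ and $J(z,K_{\Phi_\tau},B(\omega'))=0$. For a tautology, some $z$ makes him accept with certainty.

Otherwise fix any $z$, and let $a$ and $b$ be the probabilities that $J$ gives $1$ on $A(\omega)$ and on $B(\omega')$. Theorem 11(4) gives $a\le b$. So Arthur accepts with probability $a(1-b)\le1/4$. ∎

The inclusion coNP ⊆ MA collapses the polynomial hierarchy (Boppana, Håstad and Zachos 1987). Part 3 applies to any model of computation whose programs can be evaluated in polynomial time and always compute monotone Boolean functions. Unless the hierarchy collapses, no such model simulates, with polynomial overhead in size, all ordinary circuits that compute monotone functions.

We turn to protocols. For dyadic $\alpha\in[0,1]$, every law has a procedure that is $\alpha$-faithful and $\alpha$-stable. Recommend full disclosure, apply the law with probability $\alpha$, and otherwise toss a fair coin.

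**Theorem 16.** *Fix constants $0<\varepsilon<\alpha<1$. If $\Lambda^*$ has an $\alpha$-faithful, $\varepsilon$-stable procedure, then NP = RP. Conversely, if NP = RP, every law has one.*

*Proof.* Given $\tau$, take the frame $K_{\Phi_\tau}$. The prior draws a uniform $\omega\in\Omega$ and gives $\mathsf{Pr}$ either $A(\omega)$ or $B(\omega)$, each with probability $1/2$. Let $p(X)$ be her probability of winning under recommended play when she holds $X$. Let $a$ and $b$ be the averages of $p(A(\omega))$ and $p(B(\omega))$.

If $\tau$ is a tautology, $\Lambda^*$ is strategy-proof on the frame. By Theorem 11(1), faithfulness gives $(a+1-b)/2\ge(1+\alpha)/2$, that is, $a-b\ge\alpha$.

Otherwise take $\pi$ from Theorem 11(4). A Proponent holding $B(\omega)$ can follow the recommendation for $A(\pi\omega)$, and she then wins with probability $p(A(\pi\omega))$. Stability gives $p(A(\pi\omega))\le p(B(\omega))+\varepsilon$. Averaging over $\omega$ gives $a-b\le\varepsilon$.

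We can distinguish these cases with bounded error by simulating the procedure a constant number of times. Hence NP ⊆ BPP, which implies NP = RP (Ko 1982).

Conversely, suppose that NP = RP. The referee tests whether the law is strategy-proof on $K$, with error at most $\delta=\min\{\varepsilon,(1-\alpha)/2\}$. If the test succeeds, he collects sealed submissions and applies the law. Otherwise he rules for $\mathsf{Op}$. Full disclosure is recommended.

Where the law is strategy-proof, no deviation gains, and the verdict is correct with probability at least $1-\delta$. Elsewhere the submissions matter with probability at most $\delta$, so no deviation gains more than $\varepsilon$. ∎

### 6.4 Discussion

The negative results use only one party's private evidence. They hold although the designer knows the law, the frame and every atom that could be exhibited.

Theorem 12 concerns normal forms within the language of non-recursive laws. Its proof decides a first-order property of an infinite family of cases, and this step does not extend to arbitrary polynomial-time machines. Theorem 13 shows that the obstacle is real: ruling out a logic at that level would rule out p-optimal proof systems, and so prove P ≠ NP.

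Theorem 16 assumes that the parties care only about winning, so it does not cover payments for disclosure. Its prior also correlates the atoms held by one party. We leave open the case of independently held atoms. We also leave open whether Corollary 14(2) holds for queries preserved under all homomorphisms.

## 7 Summary

Deciding what to disclose in a dispute is hard, and we have asked whether the need for that decision can be removed without other loss. For first-order laws on finite domains, every effective drafting discipline that excludes profitable concealment also fails to express some law under which concealment never pays. For polynomial-time adjudicators, a complete discipline exists exactly when a p-optimal proof system does. Efficient repairs of the semantics and of the protocol exist for all laws only if P = NP and NP = RP, respectively. All of these results follow from one construction, in which two verdicts of any strategy-proof adjudicator certify that a system of constraints has no solution.
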